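# The Optimal Exponential Tail of Constant Regret in Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online packing with finitely many request types and i.i.d. arrivals, the BudgetRatio algorithm has bounded expected regret, and its analysis rests on exponential tail estimates with unspecified rates. We determine the best rate that any online policy can achieve for the tail of the regret. Let the horizon grow, with positive initial inventories proportional to it. For every network and all restock rates, the optimal exponent is the level at which an explicit shrinking family of polyhedra becomes empty. Degenerate instances are included, provided that randomness breaks the ties among optimal dual prices. For one resource without restock, the same formula gives the best exponent that holds uniformly over horizons and inventories. Two examples complete the picture. With one resource, BudgetRatio and the policy that maximizes expected reward can both miss the optimal exponent by an arbitrarily large factor. With two resources, the uniform exponent can be smaller than every long-horizon exponent by an arbitrarily large factor.

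**Keywords:** online packing • regret • large deviations • bid prices • lower bounds

## 1. Introduction

A controller holds inventories of several resources, which may be restocked at random. In each of $T$ periods a request arrives and must be accepted or turned away. The regret is the difference between what a planner who knew all arrivals could earn and what the controller earns.

Vera, Arlotto, Gurvich, and Levin [17] give a geometric explanation of why the expected regret of BudgetRatio does not grow with $T$. Under a slow-restock condition, their Theorems 2 and 3 bound by $m_1e^{-m_2\ell}$ the probability that the algorithm departs from the offline basis more than $\ell$ periods before the end. They sum this tail to obtain constant regret.

A constant cannot be improved in order, but the rate of the tail can be, and that rate governs the risk of a large loss. We ask:

> For which $\gamma$ can an online policy guarantee $\mathbb P[\text{regret}>\ell]\le Me^{-\gamma\ell}$ for all $\ell$?

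We answer with a lower bound for all policies and a policy that matches it. For example, in the multisecretary problem with equally likely values $1,2,3$, the best tail that is uniform over horizons and budgets has exponent exactly $\log 4$.

### 1.1. Methodology: Shrinking the Cells of the Packing LP

Each dual price vector $\lambda$ of the packing linear program (LP) is optimal on a polyhedral *cell* of per-period inventories. The cell is cut out by inequalities saying that $\lambda$ has a lower dual objective, on average, than each competing price.

We replace these averages by exponential certainty equivalents with parameter $\gamma$. The cell then shrinks to a smaller polyhedron, its *$\gamma$-core*.

If the core is empty, then whatever inventory the controller holds near the end of the horizon, some demand scenario is both too likely and too costly for the exponent $\gamma$. If the core is nonempty, a bid-price policy that tracks a suitable target attains any smaller exponent.

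### 1.2. Implications

**1.2.1. Where the budget ratio must go.** In [17], attraction of the budget ratio to special regions is a property of one algorithm. We prove a converse for all algorithms. When the optimal dual price is unique, any policy whose exponent exceeds $\gamma$ must drive its per-period inventory to the $\gamma$-core.

**1.2.2. Optimizing the mean does not optimize the tail.** No choice of thresholds guarantees BudgetRatio a fixed fraction of the optimal exponent. The same is true of the exact dynamic programming solution.

**1.2.3. Degeneracy has a cost in networks.** Without restock, expected regret is bounded whether or not the LP is degenerate. With one resource, degeneracy does not affect the best uniform exponent either. With two resources, it can reduce that exponent by any factor.

## 2. Model and Overview of Results

There are $d$ resources and $n$ request types. Type $j$ has probability $p_j>0$, reward $v_j>0$, and a nonzero consumption vector $A_j\in\{0,1\}^d$. Period $t$ brings a restock $z^t\in\{0,1\}^d$ with mean $\varrho$, followed by a request of type $J^t$. The pairs $(J^t,z^t)$ are i.i.d. with a known law. We place no restriction on $\varrho$.

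A policy chooses $\sigma^t\in\{0,1\}$ subject to
$$I^t=I^{t-1}+z^t-\sigma^tA_{J^t}\ge0 .$$
It may be randomized and may depend on $T$, $I^0$, and everything observed so far. Let $\mathcal F_t$ be the history through period $t$, and let $Z^T$ count the requests of each type. We use the offline benchmark of [17], without taking expectations:
$$\mathrm{Reg}:=\max\Big\{v'y:\ Ay\le I^0+\sum_{t\le T}z^t,\ 0\le y\le Z^T\Big\}-\sum_{t\le T}v_{J^t}\sigma^t .$$
Throughout, $M$ denotes a constant that does not depend on $T$ or $\ell$.

**Definition 1** (Tail Exponents). Fix $b\in\mathbb R^d$ with $b>0$, and let $I^0=\lfloor bT\rfloor$. The *long-horizon exponent* $e(\pi,b)$ of a sequence of policies $\pi=(\pi_T)$ is the supremum of all $\gamma\ge0$ such that, for some $M$,
$$\limsup_{T\to\infty}\mathbb P[\mathrm{Reg}>\ell]\le Me^{-\gamma\ell}\qquad\text{for all }\ell\ge0.$$
The *uniform exponent* $\Gamma$ is the supremum of all $\gamma\geq 0$ for which there is an $M$ such that every pair $(T,I^0)$ admits a policy with $\mathbb P[\mathrm{Reg}>\ell]\le Me^{-\gamma\ell}$ for all $\ell\geq 0$.

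### 2.1. Prices, Cells, and Cores

For $\lambda\in\mathbb R_+^d$, set
$$g_t(\lambda):=\lambda'z^t+(v_{J^t}-\lambda'A_{J^t})^+,\qquad F_r(\lambda):=\lambda'r+\mathbb E[g(\lambda)],$$
where $g$ is a generic copy of $g_t$. Minimizing $F_r$ over $\lambda\ge0$ is dual to the fluid problem
$$\max\{v'y:\ Ay\le r+\varrho,\ 0\le y\le p\}.\tag{1}$$
Here $r$ is on-hand inventory per remaining period, so $r+\varrho$ is the budget ratio of [17].

A *chamber* is a nonempty polyhedron obtained by imposing $\lambda\ge0$ and, for each $j$, one of $\lambda'A_j\le v_j$ and $\lambda'A_j\ge v_j$. Let $\mathcal V$ be the finite set of extreme points of chambers. Let $\Lambda(r)$ be the set of minimizers of $F_r$, and put $\mathcal V(r)=\mathcal V\cap\Lambda(r)$.

**Definition 2** (Core). For $\gamma>0$, let
$$h_\gamma(\lambda,\mu;r):=(\lambda-\mu)'r+\frac1\gamma\log\mathbb E\big[e^{\gamma(g(\lambda)-g(\mu))}\big],$$
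and let $h_0(\lambda,\mu;r):=F_r(\lambda)-F_r(\mu)$. For $\lambda\in\mathcal V$, define
$$\mathcal C_\gamma(\lambda):=\{r\ge0:\ h_\gamma(\lambda,\mu;r)\le0\ \text{ for all }\mu\in\mathcal V\},$$
$$\gamma^*(\lambda):=\sup\{\gamma>0:\ \mathcal C_\gamma(\lambda)\ne\emptyset\}\in[0,\infty].$$
We call $\mathcal C_0(\lambda)$ the *cell* of $\lambda$ and $\mathcal C_\gamma(\lambda)$ its *$\gamma$-core*.

Because $h_\gamma$ is nondecreasing in $\gamma$, the cores are nested polyhedra. Locating $\gamma^*(\lambda)$ therefore amounts to a search over linear feasibility problems.

**2.1.1. A worked example.** Take $d=1$, $\varrho=0$, $v=(3,2,1)$, and $p=(\frac13,\frac13,\frac13)$. The cell of $\lambda=2$ is $[\frac13,\frac23]$. The competitors $\mu=3$ and $\mu=1$ impose
$$\frac1\gamma\log\frac{2+e^\gamma}{3}\ \le\ r\ \le\ u:=-\frac1\gamma\log\frac{1+2e^{-\gamma}}3 .$$
The competitor $\mu=0$ imposes $r\le(1+u)/2$, which is weaker because $u\le1$.

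The interval is nonempty exactly when $(2+e^\gamma)(1+2e^{-\gamma})\le9$, that is, when $e^\gamma\le4$. Hence $\gamma^*(2)=\log4$, and the last core is $\{1/2\}$. The other prices have $\gamma^*=\infty$: use $r=0$ for $\lambda=3$, and $r=1$ for $\lambda\in\{0,1\}$.

### 2.2. Main Results

**Assumption 1** (Randomness Breaks Ties). For any two distinct $\lambda,\mu\in\Lambda(b)$, the variance of $g(\lambda)-g(\mu)$ is positive.

The assumption is vacuous when the optimal dual price is unique, which is the case for all $b$ outside finitely many hyperplanes.

**Theorem 1** (The Optimal Exponent). *Let $b>0$ satisfy Assumption 1, and put $\gamma_b:=\min_{\lambda\in\mathcal V(b)}\gamma^*(\lambda)$. Then $\gamma_b>0$ and*
$$\sup_\pi e(\pi,b)=\gamma_b .$$
*More precisely:*

*(i) Lower bound. Every sequence of policies has $e(\pi,b)\le\gamma_b$.*

*(ii) Attainability. For each $\gamma\in(0,\gamma_b)$, some sequence of policies has $e(\pi,b)\ge\gamma$. If $\Lambda(b)$ is a single point or $\varrho=0$, it can be chosen to have bounded expected regret as well.*

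*(iii) Attraction to the core. Suppose that $\Lambda(b)=\{\lambda\}$ and $e(\pi,b)>\gamma>0$. For each $\eta>0$, there are $M,\kappa>0$ such that, for all $k\ge1$,*
$$\limsup_{T\to\infty}\mathbb P\big[\operatorname{dist}(I^{T-k}/k,\ \mathcal C_\gamma(\lambda))\ge\eta\big]\le Me^{-\kappa k}.$$

**Theorem 2** (Uniformity for One Resource). *If $\varrho=0$, then $\Gamma\le\min_{\lambda\in\mathcal V}\gamma^*(\lambda)$. If in addition $d=1$, equality holds.*

Without restock, BudgetRatio solves (1) at the current ratio and accepts a feasible type-$j$ request when $y_j\ge\alpha p_j$. In the next result, the threshold $\alpha\in(0,1)$ may depend on the type.

**Theorem 3** (Suboptimality of Standard Policies). *For each $\eta\in(0,1/10]$, there is an instance with one resource, four types, no restock, and a unique optimal dual price at $b=1/2$, such that $\gamma_b\ge1/(3\eta^2)$. On this instance, $e(\pi,b)\le10/\eta$ for BudgetRatio with any thresholds and for the policy that maximizes expected reward.*

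**Theorem 4** (The Cost of Degeneracy). *For each $\epsilon=1/N$ with integer $N\ge20$, there is an instance with two resources, four types, and no restock, such that*
$$\sup_\pi e(\pi,b)\ge\tfrac12\ \text{ for every }b>0,\qquad\text{but}\qquad\Gamma\le152\,\epsilon .$$

**Remark 1** (Arbitrary Misspecification). Let $d=1$, $\varrho=0$, and $0<\gamma<\Gamma$. The deterministic policy in the proof of Theorem 2 has $\mathbb E[e^{\gamma\mathrm{Reg}}]\le M$. The entropy inequality then gives
$$\mathbb E_{\mathbb Q}[\mathrm{Reg}]\le\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log M}{\gamma}$$
for every law $\mathbb Q$ of the request sequence, including dependent and nonstationary laws. No deterministic policy has such a guarantee, uniformly in $(T,I^0)$, with $\gamma>\Gamma$. To see this, take $\mathbb Q=\mathbb P[\,\cdot\mid\mathrm{Reg}>\ell]$.

### 2.3. Related Work

**2.3.1. Constant regret.** Bounded regret without nondegeneracy is due to Arlotto and Gurvich [1] for one resource, and to Bumpensanti and Wang [4] and Vera and Banerjee [18] for networks. The latter paper also gives high-probability bounds. Li and Zhang [12] recently obtained constant expected regret without solving any LP. Chen et al. [6] study expected regret under replenishment with unknown distributions. The closest work is [17], whose model and parametric viewpoint we adopt. We know of no earlier determination of the optimal tail exponent, even for the multisecretary problem.

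**2.3.2. Dual prices.** Writing regret as reduced costs plus the value of leftover inventory is standard; see Chen, Li, and Ye [5]. Feedback around one LP solution gives constant expected regret on nondegenerate instances (Gupta [9], He et al. [10]). Our price update is a form of Nesterov's dual averaging [13], and the use of one late re-solve goes back to Reiman and Wang [14]. Our additions are the choice of the target and an exponential-moment analysis that loses nothing in the exponent.

**2.3.3. Tails and risk.** Barz and Waldmann [3] study capacity control with exponential utility of revenue. Fan and Glynn [8] study regret tails in bandit problems. Venkataramanan and Lin [16] use Lyapunov functions to prove optimality of overflow exponents in scheduling.

The condition $r\in\mathcal C_\gamma(\lambda)$ is the strong central condition of van Erven et al. [15], applied to the loss $\mu\mapsto\mu'r+g(\mu)$. The difference here is that the controller gets to choose $r$. Hopf's formula for Hamilton–Jacobi equations with convex data (Bardi and Evans [2]) suggested that constant competing prices would suffice in the lower bound. The proofs do not use that formula.

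## 3. Overview of the Approach

Both directions of Theorem 1 come from one identity. Define the *charge* of the period-$t$ decision at price $\lambda$ by
$$c_t(\lambda):=(v_{J^t}-\lambda'A_{J^t})^+-\sigma^t(v_{J^t}-\lambda'A_{J^t})\ \ge0 .$$
It vanishes when the decision agrees with the bid price $\lambda$. From the definitions,
$$v_{J^t}\sigma^t=g_t(\lambda)-c_t(\lambda)-\lambda'(I^t-I^{t-1}).\tag2$$
Subtracting (2) at two prices gives
$$c_t(\lambda)+(\lambda-\mu)'(I^t-I^{t-1})=c_t(\mu)+g_t(\lambda)-g_t(\mu).\tag3$$
Let
$$D_t(\lambda):=\lambda'I^0+\sum_{s\le t}g_s(\lambda),\qquad L(\lambda):=\sum_{t\le T}c_t(\lambda)+\lambda'I^T .$$

**Proposition 1** (A Pathwise Regret Criterion). *For every policy and every $\lambda\ge0$, we have $\mathrm{Reg}\le L(\lambda)$, with equality if $\lambda$ minimizes $D_T$. Moreover, for all $\mu\ge0$ and $k\le T$,*
$$L(\lambda)\ \ge\ (\lambda-\mu)'I^{T-k}+\sum_{t>T-k}\big(g_t(\lambda)-g_t(\mu)\big).\tag4$$

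*Proof.* By LP duality, the offline value is $\min_{\lambda\ge0}D_T(\lambda)$. Summing (2) shows that the online reward is $D_T(\lambda)-L(\lambda)$. This proves the first claim.

For the second, note that $L(\lambda)\ge\sum_{t>T-k}c_t(\lambda)+(\lambda-\mu)'I^T$, because charges and $\mu'I^T$ are nonnegative. Now sum (3) over $t>T-k$ and drop the terms $c_t(\mu)\ge0$. ∎

For the lower bound, we choose $\mu$ after seeing $I^{T-k}$ and take exponential moments in (4). For the upper bound, the controller itself posts the price $\mu$. Then $c_t(\mu)=0$, and (3) produces the same exponential moment with no loss.

## 4. Parametric Structure of the Cores

By complementary slackness, $r\ge0$ belongs to $\mathcal C_0(\lambda)$ exactly when
$$r+\varrho\ \in\sum_{j:\,v_j>\lambda'A_j}p_jA_j+\sum_{j:\,v_j=\lambda'A_j}[0,p_j]A_j+\sum_{i:\,\lambda_i=0}\mathbb R_+\mathbf e_i .\tag5$$

At $\lambda\in\mathcal V$, the normals of the tight constraints span $\mathbb R^d$. The set on the right of (5) therefore has nonempty interior. Also, each positive coordinate of $\lambda$ appears in a tight constraint $\lambda'A_j=v_j$, so $\lambda_i\le\max_jv_j$. Put
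$$\bar v:=1+\max_jv_j,\qquad P:=[0,\bar v]^d .$$
The following lemmas are proved in the appendix. Unmarked norms are Euclidean.

**Lemma 1** (Vertices Suffice). *For $r\ge0$, the functions $F_r$ and $D_t$ attain their minima over $\mathbb R_+^d$ on $\mathcal V$. If $r\in\mathcal C_\gamma(\lambda)$ with $\gamma\ge0$, then $h_\gamma(\lambda,\mu;r)\le0$ for every $\mu\ge0$.*

**Lemma 2** (A Target with a Margin). *Let $\lambda\in\mathcal V$, and suppose that its cell contains a strictly positive vector. Then $\gamma^*(\lambda)>0$. For each $\gamma\in(0,\gamma^*(\lambda))$, there are $r>0$ and $\kappa>0$ such that*
$$h_\gamma(\lambda,\mu;r)\le-\kappa\|\mu-\lambda\|\qquad\text{for all }\mu\in P.\tag6$$

Let $G$ be an almost sure bound on $|g(\lambda)-g(\mu)|$ over $\lambda,\mu\in\mathcal V$.

**Lemma 3** (The Offline Price). *Let $b>0$. Then $\Lambda(b)$ is a polytope contained in one chamber, and its extreme points are $\mathcal V(b)$. Suppose also that Assumption 1 holds, and fix $\lambda\in\mathcal V(b)$. On the $\mathcal F_{T-k}$-measurable event*
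$$E_{T,k}:=\{D_{T-k}(\mu)-D_{T-k}(\lambda)\ge Gk\ \text{ for all }\mu\in\mathcal V\setminus\{\lambda\}\},$$
*we have $\mathrm{Reg}=L(\lambda)$. For fixed $k$, the probability of $E_{T,k}$ converges as $T\to\infty$ to a number $q_\lambda>0$ that does not depend on $k$. If $\Lambda(b)=\{\lambda\}$, then $q_\lambda=1$.*

## 5. The Lower Bound

**Proof of Theorem 1, items (i) and (iii).** Lemma 2 gives $\gamma_b>0$. Fix $\lambda\in\mathcal V(b)$, and suppose that $e(\pi,b)>\gamma>0$. Define
$$H(r):=\max_{\mu\in\mathcal V}h_\gamma(\lambda,\mu;r).$$
This function is convex, piecewise linear, and nonnegative, because $\mu=\lambda$ is allowed. Its zero set in $\mathbb R_+^d$ is $\mathcal C_\gamma(\lambda)$.

Let $Y_k:=\min\{\mathrm{Reg},(2G+1)k\}$. Integrate a tail bound with exponent strictly above $\gamma$, using the reverse Fatou lemma on $[0,(2G+1)k]$. This gives
$$\limsup_{T\to\infty}\mathbb E[e^{\gamma Y_k}]\le M,\qquad\text{with }M\text{ independent of }k.\tag7$$

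Condition on $\mathcal F_{T-k}$ and work on $E_{T,k}$. Choose $\mu$ to attain $H(I^{T-k}/k)$, and let $X$ be the right side of (4). Then $\mathrm{Reg}\ge X$, and there are two cases.

- If $(\lambda-\mu)'I^{T-k}\ge(G+1)k$, then $X\ge k$, so $Y_k\ge k$.
- Otherwise $X\le(2G+1)k$, so $Y_k\ge X$. By independence of the last $k$ periods, $\mathbb E[e^{\gamma X}\mid\mathcal F_{T-k}]=e^{\gamma kH(I^{T-k}/k)}$.

Together with (7), these cases yield, for every $k$,
$$\limsup_{T\to\infty}\ \mathbb E\Big[\mathbf 1_{E_{T,k}}\exp\big(\gamma k\min\{1,H(I^{T-k}/k)\}\big)\Big]\le M.\tag8$$

A polyhedral function that is bounded below on $\mathbb R_+^d$ attains its infimum there. If $\mathcal C_\gamma(\lambda)$ were empty, we would thus have $H\ge\kappa$ on $\mathbb R_+^d$ for some $\kappa\in(0,1]$. Then (8) would give $q_\lambda e^{\gamma\kappa k}\le M$ for all $k$, which is impossible. Hence $\gamma\le\gamma^*(\lambda)$, and (i) follows.

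For (iii), the core is nonempty by the preceding paragraph. Hoffman's error bound [11] says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. So $H$ is bounded away from zero on the points of $\mathbb R^d_+$ at distance at least $\eta$ from the core. Apply Markov's inequality to (8) and use $q_\lambda=1$. ∎

## 6. Analysis of a Core-Tracking Policy

Fix $\lambda\in\mathcal V$ and $\gamma,r,\kappa$ satisfying (6).

**Algorithm 1** (Core Tracking). The parameters are $\beta_0>0$ and $\nu>0$. At the start of a period, let $I$ be the inventory and $\tau$ the number of periods left, including the current one.

1. Set $\beta=\beta_0+\nu\tau$ and $Q=I-\tau r-\bar v\beta_0\mathbf 1$.
2. Let $\mu$ be the projection of $\lambda-Q/\beta$ onto $P$.
3. Accept a type-$j$ request if and only if $v_j\ge\mu'A_j$.

We require $\nu\bar v\le\min_ir_i$. If $I_i=0$, then $-Q_i/\beta\ge\bar v$ and hence $\mu_i=\bar v$. Every request that uses resource $i$ is then rejected, so the algorithm is feasible.

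Measure the distance from the target by
$$\Delta(I,\tau):=\max\Big\{\max_i(\tau r_i-I_i)^+,\ \max_{i:\lambda_i>0}|I_i-\tau r_i|\Big\},$$
where an empty maximum is zero. Excess inventory of an unpriced resource does not count.

**Proposition 2** (Exponential Moment). *There are $\nu,\beta_0,\theta>0$ with the following property. For each $K\geq 0$ there is an $M$, independent of $k$, such that if Algorithm 1 runs in the last $k$ periods from a state with $\Delta(I^{T-k},k)\le\theta k+K$, then*
$$\mathbb E\Big[\exp\Big(\gamma\sum_{t>T-k}c_t(\lambda)+\gamma\lambda'I^T\Big)\,\Big|\,\mathcal F_{T-k}\Big]\le M .$$

### 6.1. Proof of Proposition 2

**The potential.** Define
$$\Psi_\beta(Q):=\max_{\mu\in P}\Big\{(\lambda-\mu)'Q-\frac\beta2\|\lambda-\mu\|^2\Big\}.$$
The maximizer is the price posted by the algorithm. The gradient $\nabla\Psi_\beta(Q)=\lambda-\mu$ is $(1/\beta)$-Lipschitz in $Q$. Write $\rho=\|\lambda-\mu\|$. Strong concavity, and comparison with the point $\lambda$, give
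$$\Psi_\beta(Q)\ge\beta\rho^2/2 .$$

Choose $\delta\in(0,1)$ smaller than every positive $\lambda_i$, and such that $\sqrt d\,\delta$ is smaller than every nonzero $|v_j-\lambda'A_j|$. Then
$$\rho<\delta\quad\Longrightarrow\quad c_t(\lambda)=0\ \text{ and }\ \Psi_\beta(Q)=\beta\rho^2/2.\tag9$$
The first conclusion holds because $\mu$ and $\lambda$ prescribe the same decision for each type with $v_j\ne\lambda'A_j$. For the second, the projection can be active only in coordinates with $\mu_i=\lambda_i=0$, and these contribute nothing. In every other coordinate, $Q_i=\beta(\lambda_i-\mu_i)$.

**One step.** Put $X:=\Psi_\beta(Q)-\beta\delta^2/4$, and mark next-period values with a tilde. We have $\tilde\beta=\beta-\nu$ and
$$\tilde Q-Q=I^t-I^{t-1}+r,\qquad\|\tilde Q-Q\|\le B:=\sqrt d+\|r\|.$$
Lowering $\beta$ by $\nu$ raises $\Psi$ by at most $\nu d\bar v^2/2$. By smoothness,
$$\tilde X-X\le(\lambda-\mu)'(I^t-I^{t-1}+r)+\chi,\qquad\chi:=\frac{B^2}{2\beta_0}+\nu\Big(\frac{d\bar v^2}2+\frac{\delta^2}4\Big).$$
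Since $c_t(\mu)=0$, identity (3) gives
$$c_t(\lambda)+\tilde X-X\le g_t(\lambda)-g_t(\mu)+(\lambda-\mu)'r+\chi .$$
The price $\mu$ is $\mathcal F_{t-1}$-measurable, so (6) yields
$$\mathbb E\big[e^{\gamma(c_t(\lambda)+\tilde X)}\mid\mathcal F_{t-1}\big]\le e^{\gamma(X+\chi-\kappa\rho)}.\tag{10}$$

Let $\bar c=\max_j|v_j-\lambda'A_j|$, which bounds $c_t(\lambda)$. Take $\nu$ small and $\beta_0$ large enough that
$$\nu\bar v\le\min_ir_i,\qquad\chi\le\kappa\delta/2,\qquad e^{\gamma\bar c}\le e^{\gamma\beta_0\delta^2/4}\big(1-e^{-\gamma\kappa\delta/2}\big).$$

**Three regions.** We use (9) and (10) to bound
$$S:=\mathbb E\big[e^{\gamma c_t(\lambda)}(1+e^{\gamma\tilde X})\mid\mathcal F_{t-1}\big].$$

- If $\rho\ge\delta$, then $X\ge\beta_0\delta^2/4$. Hence $S\le e^{\gamma\bar c}+e^{\gamma X}e^{-\gamma\kappa\delta/2}\le e^{\gamma X}$.
- If $\delta/2\le\rho<\delta$, then $c_t(\lambda)=0$ and $\chi\le\kappa\rho$. Hence $S\le1+e^{\gamma X}$.
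- If $\rho<\delta/2$, then $c_t(\lambda)=0$ and $X\le-\beta\delta^2/8$. Hence $S\le1+a_\tau$, where $a_\tau:=\exp(\gamma\chi-\gamma(\beta_0+\nu\tau)\delta^2/8)$.

In every case, $S\le(1+a_\tau)(1+e^{\gamma X})$. The product $\prod_{\tau\geq 1}(1+a_\tau)$ is finite, so iteration gives
$$\mathbb E\Big[e^{\gamma\sum_{t>T-k}c_t(\lambda)}\big(1+e^{\gamma X_{\rm end}}\big)\,\Big|\,\mathcal F_{T-k}\Big]\le M\big(1+e^{\gamma X_{\rm start}}\big).$$

**The endpoints.** At $\tau=0$, taking $\mu=0$ in the definition of $\Psi$ gives $X_{\rm end}\ge\lambda'I^T-M$.

At $\tau=k$, coordinate $i$ contributes to $\Psi$ at most $Q_i^2/(2\beta)$, and it contributes zero if $\lambda_i=0$ and $Q_i\ge0$. Using $k\le\beta/\nu$, we get
$$\Psi_\beta(Q)\le\frac{d(\theta k+K+\bar v\beta_0)^2}{2\beta}\le\frac{d\theta^2}{\nu^2}\,\beta+\frac{d(K+\bar v\beta_0)^2}{\beta_0}.$$
With $\theta=\nu\delta/(2\sqrt d)$, the first term on the right equals $\beta\delta^2/4$. Thus $X_{\rm start}\le M$. ∎

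### 6.2. Proof of Theorem 1, Item (ii)

Fix $\gamma\in(0,\gamma_b)$. For each $\lambda\in\mathcal V(b)$, take a target $r(\lambda)$ from Lemma 2. We must select a price and reach its target without incurring any charge at that price.

The *static rule at $x>0$* solves (1) with $r=x$ and accepts type $j$ with probability $y_j/p_j$. As long as inventory does not run out, complementary slackness gives three properties for every $\lambda\in\Lambda(x)$:

- All charges $c_t(\lambda)$ vanish.
- The inventory increments are i.i.d., with mean at least $-x$.
- The mean increment is exactly $-x_i$ in each coordinate with $\lambda_i>0$.

Let $s=\lceil T^{2/3}\rceil$ and $k=\lceil T^{2/5}\rceil$, with $T$ large.

**Phase 1: selecting a price.** Use the static rule at $b$ for $T-s$ periods. Abort, and reject all later requests, if an inventory deviates from its mean path by more than $\sqrt T\log T$. By Hoeffding's inequality and a union bound, this has probability $O(T^{-2})$. The mean path stays above $sb-\mathbf 1$, so inventory does not run out before an abort.

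Absent an abort, let $\xi$ be the final deviation from the mean path, minus $\mathbf 1$. Then $I^{T-s}\ge sb+\xi$. Equality holds within one unit in every coordinate that is priced by some member of $\Lambda(b)$.

Take distinct $\lambda,\mu\in\mathcal V(b)$. By (3), $(\lambda-\mu)'\xi$ is, up to a constant, the centered sum of $T-s$ copies of $g(\lambda)-g(\mu)$. By Assumption 1 and the central limit theorem, its absolute value exceeds $T^{9/20}$ with probability tending to one. So, with probability $1-o(1)$, some $\hat\lambda\in\mathcal V(b)$ satisfies
$$(\mu-\hat\lambda)'\xi\ge T^{9/20}\qquad\text{for all }\mu\in\mathcal V(b)\setminus\{\hat\lambda\}.\tag{11}$$
If there is no such price, continue with any feasible policy.

**Phase 2: reaching its target.** Put $r=r(\hat\lambda)$ and
$$\hat b:=\frac{sb+\xi-kr}{s-k}=b+\frac{\xi+k(b-r)}{s-k}=b+o(1).$$
For $\mu\in\mathcal V(b)\setminus\{\hat\lambda\}$, condition (11) and $k=o(T^{9/20})$ give
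$$F_{\hat b}(\mu)-F_{\hat b}(\hat\lambda)=\frac{(\mu-\hat\lambda)'(\xi+k(b-r))}{s-k}>0 .$$
For $\mu\in\mathcal V\setminus\mathcal V(b)$, the same difference is positive because $\hat b\to b$. By Lemma 1, $\hat\lambda\in\Lambda(\hat b)$.

Use the static rule at $\hat b$ for $s-k$ periods. Abort if a deviation from the new mean path exceeds $\sqrt s\log T=o(k)$, which again has probability $O(T^{-2})$. The mean path dominates the line segment from $sb+\xi$ to $kr$, so inventory does not run out. Absent an abort, all charges at $\hat\lambda$ so far are zero, and
$$\Delta(I^{T-k},k)\le1+\sqrt s\log T=o(k).$$

**Phase 3: tracking.** Run Algorithm 1 with $\hat\lambda$ and $r$. Propositions 1 and 2 and Markov's inequality give
$$\mathbb P[\mathrm{Reg}>\ell]\le Me^{-\gamma\ell}+O(T^{-2})+\mathbb P[\text{no price satisfies (11)}].$$
The last two terms vanish as $T\to\infty$, so $e(\pi,b)\ge\gamma$.

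**Expected regret.** Since $\mathrm{Reg}\le\bar vT$, events of probability $O(T^{-2})$ contribute $o(1)$ to its mean. If $\Lambda(b)$ is a single point, (11) is vacuous and we are done.

Suppose instead that $\varrho=0$. There is then a policy whose expected regret is bounded uniformly in the horizon and the inventory ([17, Theorem 1(i)]; see also [18]). Use it in the last $s$ periods when (11) fails.

Consider the offline dual objective of this residual problem. By the bounds on $I^{T-s}$ and Hoeffding's inequality, with probability $1-O(T^{-2})$ its value at each $\mu\in\mathcal V\setminus\mathcal V(b)$ exceeds its values on $\mathcal V(b)$ by $\Omega(s)$. It then has a minimizer $\lambda\in\mathcal V(b)$. Phase 1 incurs no charge at $\lambda$, so $L(\lambda)$ equals the regret of the residual problem, whose mean is bounded. ∎

### 6.3. Proof of Theorem 2

When $\varrho=0$, every cell has an interior point $b>0$ by (5), and at such a point the optimal price is unique. Theorem 1(i) therefore gives $\Gamma\le\min_\lambda\gamma^*(\lambda)$.

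Now let $d=1$ and $0<\gamma<\min_\lambda\gamma^*(\lambda)$. List $\mathcal V$ as $\lambda_1>\dots>\lambda_m=0$. These are the distinct rewards, followed by zero. Take targets $r_1,\dots,r_m$ from Lemma 2. The cell of the zero price is $[1,\infty)$, so $r_m\ge1$.

- If $I^0\ge T$, accept everything. The regret is zero.
- Otherwise, if $I^0<r_1T$, reject everything until $I\ge r_1\tau$. No charge is incurred at $\lambda_1$.
- In the remaining case, choose $i$ with $r_iT\le I^0<r_{i+1}T$. While $r_i\tau<I<r_{i+1}\tau$, accept exactly the requests with reward at least $\lambda_i$. This is feasible because $I>0$, and it incurs no charge at either $\lambda_i$ or $\lambda_{i+1}$.

In the last two cases, the initial phase ends no later than $\tau=0$. At that time, the inventory is within a constant of the target line of a price $\lambda$ at which nothing has been charged. Switch to Algorithm 1 for that price. Propositions 1 and 2 give $\mathbb E[e^{\gamma\mathrm{Reg}}]\le M$, uniformly in $(T,I^0)$. ∎

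## 7. Two Separations

Both examples have $\varrho=0$. Then $g(\lambda)-g(\mu)$ takes values in an interval of length $\|\lambda-\mu\|_1$, and Hoeffding's lemma gives
$$h_\gamma(\lambda,\mu;r)\le h_0(\lambda,\mu;r)+\frac\gamma8\|\lambda-\mu\|_1^2.\tag{12}$$
If the cell of $\lambda$ contains the sup-norm ball of radius $w$ around $r$, then maximizing $h_0$ over that ball gives
$$h_0(\lambda,\mu;r)\le-w\|\lambda-\mu\|_1.\tag{13}$$

### 7.1. Proof of Theorem 3

Let
$$v=(1,\,3\epsilon,\,2\epsilon,\,\epsilon),\qquad p=\big(e^{-1/\eta},\ \tfrac14,\ \tfrac34-\eta-e^{-1/\eta},\ \eta\big),$$
where $\epsilon\le1/20$ will be small in terms of $\eta$. The cell of $\lambda=2\epsilon$ is $[p_1+\frac14,\,1-\eta]$, and $b=1/2$ lies in its interior.

**The optimal exponent is large.** Take $r=1-2\eta$ and $\gamma=1/(3\eta^2)$. For $\mu\in\{0,\epsilon,3\epsilon\}$, inequalities (12) and (13) with $w=\eta$ give $h_\gamma\le0$ once $\epsilon$ is small. For $\mu=1$, using $p_1e^\gamma\ge1$,
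$$\lim_{\epsilon\to0}h_\gamma=-r+\frac1\gamma\log(1-p_1+p_1e^\gamma)\le-r+\frac1\gamma\log(2p_1e^\gamma)=-\eta+3\eta^2\log2<0 .$$
Thus $\gamma_b\ge1/(3\eta^2)$ for small $\epsilon$. Fix such an $\epsilon$.

**A property of both policies.** We claim that, for some $\tau_0$, both policies satisfy
$$\text{type 2 is accepted whenever }I\ge\tau/2\text{ and }\tau\ge\tau_0.\tag{14}$$
For BudgetRatio, the ratio then exceeds $p_1+p_2$. Hence $y_2=p_2$, and (14) holds for any thresholds.

For the optimal policy, we bound the value of the $I$th unit over the remaining $\tau-1$ periods. A system with $I-1$ units can copy one with $I$ units while skipping a single acceptance. It skips the first acceptance of type 3 or 4, or the $I$th acceptance if that comes earlier. The value of the unit is thus at most
$$2\epsilon+\mathbb P[\mathrm{Bin}(\tau-1,\,p_1+p_2)\ge I].$$
For $I\ge\tau/2$ and large $\tau$, this is less than $3\epsilon$. Accepting type 2 is then strictly optimal.

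**Property (14) forces a heavier tail.** Fix a large $k$, put $m=\lfloor\eta k/2\rfloor\ge\tau_0$, and work on $E_{T,k}$, where $\mathrm{Reg}=L(\lambda)$.

Suppose first that $I^{T-k}\ge k-m$. By (4) with $\mu=\epsilon$, the regret is at least $\epsilon(I^{T-k}-W)$, where $W\sim\mathrm{Bin}(k,1-\eta)$ counts the remaining requests of types 1–3. For large $k$, this exceeds $\epsilon\eta k/4$ with conditional probability at least $1/2$.

Suppose next that $I^{T-k}<k-m$. Consider the continuation with $k-m$ requests of type 2 followed by $m$ requests of type 1. Its probability is at least $4^{-k}e^{-m/\eta}\ge e^{-2k}$.

Some type-2 request must be rejected. At the last such rejection, we have $\tau\ge m+1$ and, by (14), $I<\tau/2$. The next $\tau-1-m$ requests are accepted, which leaves fewer than $m+1-\tau/2\le(m+1)/2$ units. So at least $(m-1)/2$ type-1 requests are rejected, each with charge $1-2\epsilon\ge0.9$. For large $k$, the regret exceeds $\eta k/5$.

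Combining the two cases,
$$2\,\mathbb P[\mathrm{Reg}>\epsilon\eta k/4]+e^{2k}\,\mathbb P[\mathrm{Reg}>\eta k/5]\ \ge\ \mathbb P[E_{T,k}].$$
The right side tends to one as $T\to\infty$. If $e(\pi,b)>10/\eta$, the left side would tend to zero on letting $T\to\infty$ and then $k\to\infty$. ∎

### 7.2. Proof of Theorem 4

Take the following network.

| Type | Resources | Reward | Probability |
|---|---|---|---|
| 1 | $\{1\}$ | $1$ | $1/4$ |
| 2 | $\{2\}$ | $1$ | $1/4$ |
| 3 | $\{1,2\}$ | $1-\epsilon$ | $\epsilon$ |
| 4 | $\{1,2\}$ | $1-2\epsilon$ | $1/2-\epsilon$ |

Accepting one type-3 request too many costs $\epsilon$ if one resource runs short, but $1+\epsilon$ if both do. Over a long horizon, randomness almost always singles out one bottleneck well in advance. A uniform bound must also cover the histories on which it does not.

**Long-horizon exponents.** Up to exchanging the resources, (5) gives the following vertices and cells.

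| $\lambda$ | $\mathcal C_0(\lambda)$ |
|---|---|
| $(1,1)$ | $[0,\frac14]^2$ |
| $(1,0)$ | $[0,\frac14]\times[\frac14,\infty)$ |
| $(1-\epsilon,0)$ | $\frac14\le r_1\le\frac14+\epsilon,\ \ r_2\ge r_1$ |
| $(1-2\epsilon,0)$ | $\frac14+\epsilon\le r_1\le\frac34,\ \ r_2\ge r_1$ |
| $(0,0)$ | $[\frac34,\infty)^2$ |

Every cell except the third contains a sup-norm ball of radius $1/8$. Since $\|\lambda-\mu\|_1\le2$ on $\mathcal V$, inequalities (12) and (13) give $\gamma^*\ge1/2$ for those cells.

For $\lambda=(1-\epsilon,0)$, take $\gamma=1/2$, $r_1=\frac14+\frac\epsilon2$, and $r_2$ large.

- A large $r_2$ satisfies all constraints with $\mu_2>0$.
- For $\mu=(1,0)$ and $\mu=(1-2\epsilon,0)$, we have $h_0=-\epsilon^2/2$ and $\|\lambda-\mu\|_1=\epsilon$.
- For $\mu=0$, we have $h_0\le-(1-2\epsilon)(\frac34-r_1)<-0.4$ and $\|\lambda-\mu\|_1\le1$.

By (12), $\gamma^*(\lambda)\ge1/2$ here too.

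Assumption 1 holds at every $b>0$. Indeed, by Lemma 3, $\Lambda(b)$ lies in $[0,1]^2$ and in one chamber. For $\lambda,\mu\in\Lambda(b)$ and $u=\mu-\lambda$, the difference $g(\lambda)-g(\mu)$ equals $u_1$ on type 1, $u_2$ on type 2, and either $0$ or $u_1+u_2$ on type 4. These values coincide only if $u=0$. Theorem 1 now proves the first claim.

**The uniform exponent.** We use the standard bound for types [7, Theorem 11.1.4]. If $q$ is a probability vector and $kq$ is integral, then $k$ requests have counts exactly $kq$ with probability at least $(k+1)^{-4}e^{-k\,\mathrm{KL}(q\|p)}$.

Let $b=(\frac14+\frac\epsilon2)(1,1)$, so that $\mathcal V(b)=\{(1-\epsilon,0),(0,1-\epsilon)\}$. Take $k$ to be a multiple of $4N$, and set $T=Kk$ and $I^0=bT$ for an integer $K$. Let $E$ be the event that the counts in the first $T-k$ periods equal their means. Then $\mathbb P[E]\ge(T+1)^{-4}$.

On $E$, we have $D_T(\mu)=(T-k)F_b(\mu)+O(k)$ for $\mu\in\mathcal V$, whatever the continuation, with an implied constant that does not depend on $K$. Fix $K$ so large that $D_T$ is then minimized on $\mathcal V(b)$.

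If types 1 and 2 also have equal counts in the last $k$ periods, both points of $\mathcal V(b)$ are minimizers by symmetry. So is their midpoint $\bar\lambda=\frac{1-\epsilon}2(1,1)$, and $\mathrm{Reg}=L(\bar\lambda)$. Put $x=(I_1^{T-k}+I_2^{T-k})/2$.

If $x\ge(\frac14+2\epsilon)k$, consider the continuations with counts $kp$. Inequality (4) with $\mu=(\frac12-\epsilon)(1,1)$ gives
$$\mathrm{Reg}\ge\epsilon\big(x-(\tfrac14+\epsilon)k\big)\ge\epsilon^2k .$$

If $x<(\frac14+2\epsilon)k$, consider the continuations with counts $kq$, where $q=(\frac14+3\epsilon,\frac14+3\epsilon,\epsilon,\frac12-7\epsilon)$. Inequality (4) with $\mu=(1,1)$ gives
$$\mathrm{Reg}\ge(1+\epsilon)\big((\tfrac14+3\epsilon)k-x\big)\ge\epsilon k .$$
Moreover,
$$\mathrm{KL}(q\|p)\le\sum_j\frac{(q_j-p_j)^2}{p_j}=72\epsilon^2+\frac{36\epsilon^2}{1/2-\epsilon}\le152\epsilon^2 .$$

Every policy therefore satisfies
$$\mathbb P[\mathrm{Reg}\ge\epsilon^2k]+e^{152\epsilon^2k}\,\mathbb P[\mathrm{Reg}\ge\epsilon k]\ \ge\ (Kk+1)^{-8}.$$
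A uniform tail bound with exponent above $152\epsilon$ would make the left side decay exponentially in $k$, a contradiction. ∎

## 8. Concluding Remarks

The cells of the packing LP explain why regret can be bounded. Their cores determine how light its tail can be over a long horizon, and where the inventory must be steered to achieve that tail. Three questions remain open.

(i) *The uniform exponent in networks.* Theorem 4 shows that the cores of individual prices do not always give $\Gamma$ when $d\ge2$. A general formula must account for sets of prices that stay tied until late in the horizon. The same issue arises when Assumption 1 fails.

(ii) *Empty initial inventory.* With restock and $b_i=0$ for some $i$, shortages at the start of the horizon may impose a further constraint on the exponent. Theorem 1 does not cover this case.

(iii) *The critical value.* We identify the supremum of the attainable exponents. We do not determine whether the supremum itself is attained with a constant prefactor.

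## Appendix. Proofs of Lemmas

**Proof of Lemma 1.** Fix a chamber and $r\ge0$. For each realization of a period, the function $\mu\mapsto\mu'r+g(\mu)$ is affine and nonnegative on the chamber. It is therefore nondecreasing along the chamber's recession directions. The same holds for $D_t$.

Every point of the chamber is a convex combination of its extreme points plus a recession direction. This proves the first claim, and the second for $\gamma=0$.

For $\gamma>0$, the same facts show that $\mu\mapsto e^{\gamma h_\gamma(\lambda,\mu;r)}$ is convex on the chamber and nonincreasing along its recession directions. Its supremum is thus attained at an extreme point. ∎

**Proof of Lemma 2.** The set in (5) is convex with nonempty interior, so the cell has an interior point $r^0>0$. A ball around $r^0$, of some radius $\kappa_0>0$, lies in the cell. By Lemma 1,
$$h_0(\lambda,\mu;r^0)\le-\kappa_0\|\mu-\lambda\|\qquad\text{for all }\mu\ge0 .$$
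Since $|g(\lambda)-g(\mu)|\le2\sqrt d\,\|\lambda-\mu\|$, Hoeffding's lemma gives $h_{\gamma_0}\le h_0+2d\gamma_0\|\lambda-\mu\|^2$. For sufficiently small $\gamma_0>0$, it follows that
$$h_{\gamma_0}(\lambda,\mu;r^0)\le-\tfrac{\kappa_0}2\|\mu-\lambda\|\qquad\text{for all }\mu\in P.$$
In particular, $\gamma^*(\lambda)\ge\gamma_0>0$.

Given $\gamma<\gamma^*(\lambda)$, choose $\gamma_1>\gamma$ and $r^1\in\mathcal C_{\gamma_1}(\lambda)$. For $a\in(0,1)$, set
$$r=(1-a)r^1+ar^0>0,\qquad\frac1{\gamma_a}=\frac{1-a}{\gamma_1}+\frac a{\gamma_0}.$$
Take $a$ small enough that $\gamma_a\ge\gamma$.

The function $h_\gamma$ is jointly convex in $(r,1/\gamma)$, being a linear function plus the perspective of a cumulant generating function. Hence, for $\mu\in P$,
$$h_\gamma(\lambda,\mu;r)\le h_{\gamma_a}(\lambda,\mu;r)\le(1-a)\,h_{\gamma_1}(\lambda,\mu;r^1)+a\,h_{\gamma_0}(\lambda,\mu;r^0)\le-\tfrac{a\kappa_0}2\|\mu-\lambda\|,$$
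where the last step uses Lemma 1. ∎

**Proof of Lemma 3.** Because $b>0$, the convex set $\Lambda(b)$ is nonempty and compact. On it, $F_b$ is constant, so each convex summand $p_j(v_j-\lambda'A_j)^+$ is affine there. Thus no $v_j-\lambda'A_j$ takes both strict signs on $\Lambda(b)$, and $\Lambda(b)$ lies in one chamber.

Since $F_b$ is affine on that chamber, $\Lambda(b)$ is a face of it. A point of $\mathcal V$ has $d$ linearly independent tight constraints, so it is extreme in every chamber that contains it. The extreme points of $\Lambda(b)$ are therefore exactly $\mathcal V(b)$.

On $E_{T,k}$, the price $\lambda$ minimizes $D_T$ over $\mathcal V$ for every continuation. Lemma 1 and Proposition 1 give $\mathrm{Reg}=L(\lambda)$.

For $\mu\in\mathcal V\setminus\mathcal V(b)$, the difference $D_{T-k}(\mu)-D_{T-k}(\lambda)$ grows linearly in $T$ by the law of large numbers. This settles the case $\Lambda(b)=\{\lambda\}$.

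In general, $g$ is affine on $\Lambda(b)$. So there is a bounded random vector $\zeta$ with $g(\mu)-g(\lambda)=(\mu-\lambda)'\zeta$ for all $\mu\in\Lambda(b)$. For such $\mu$ and fixed $k$, the equality $F_b(\mu)=F_b(\lambda)$ gives
$$D_{T-k}(\mu)-D_{T-k}(\lambda)=(\mu-\lambda)'\sum_{t\le T-k}(\zeta^t-\mathbb E\zeta)+O(1).$$
By the central limit theorem, $\mathbb P[E_{T,k}]$ converges to
$$q_\lambda=\mathbb P\big[(\mu-\lambda)'\mathcal N>0\ \text{ for all }\mu\in\mathcal V(b)\setminus\{\lambda\}\big],$$
where $\mathcal N$ is a centered Gaussian vector with the covariance of $\zeta$. Here Assumption 1 ensures that the projection of $\mathcal N$ onto the span of $\Lambda(b)-\lambda$ has a positive density, so the boundary of the event has probability zero. Because $\lambda$ is an extreme point of the polytope $\Lambda(b)$, the event corresponds to a nonempty open cone in that span. Hence $q_\lambda>0$. ∎
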